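# Spectrally Initialized Riemannian Gradient Descent Can Fail in Matrix Completion with Almost Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Wu and Xia proved that spectrally initialized Riemannian gradient descent (RGD) recovers a low-rank matrix from a number of Gaussian measurements linear in the rank. They asked whether this extends to matrix completion. We show that no such extension can tolerate even slightly non-uniform sampling.

Let an $n\times n$ matrix have rank $r$, incoherence $\mu$ and condition number $\kappa$. Its entries are observed independently with known probabilities in $[p,(1+\epsilon)p]$, and the loss is reweighted to be unbiased. Assume $np\gtrsim(\kappa^2\mu r+(\kappa\mu r)^{4/3})\log^3n$, $p\le1/2$, $\epsilon\le1$ and $\kappa,\mu\ge2$. In this regime, the worst-case threshold for unit-step RGD is $np\asymp\epsilon\kappa\mu r^{3/2}$, up to absolute constants. Above it, RGD converges linearly. Below it, there is an explicit instance on which RGD starts close to the target and permanently loses a singular component in its first step. In particular, adding a vanishing fraction of observations to a uniform sample can turn exact recovery into failure.

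## 1 INTRODUCTION

We consider the recovery of a rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$ from a random set $\Omega$ of its entries. Each pair $(i,j)$ belongs to $\Omega$ independently, with a known probability $p_{ij}\ge p>0$. The data are $b=\mathcal A(X_\star)$, where

$$[\mathcal A(X)]_{ij}:=X_{ij}/\sqrt{p_{ij}},\qquad (i,j)\in\Omega. \tag{1}$$

This weighting gives $\mathbb E[\mathcal A^*\mathcal A]=\mathcal I$. We call the sampling *$\epsilon$-uniform* if $p\le p_{ij}\le(1+\epsilon)p$ for all $i,j$.

Convex methods are unaffected by $\epsilon$. Under uniform sampling, nuclear norm minimization succeeds once $np\gtrsim\mu r\log^2n$ [Chen, 2015]. Extra observations only shrink its feasible set, so the guarantee holds for every pattern with $p_{ij}\ge p$.

For spectrally initialized non-convex methods, linear dependence on $r$ is more recent. Stöger and Zhu [2025] obtained it for Gaussian sensing of positive semidefinite matrices. Cai et al. [2025] obtained it for rectangular matrices using RGD. Gaussian results for scaled gradient descent [Li and Huang, 2026] and Riemannian Gauss–Newton [Wu et al., 2026] followed. Each proof shows that the iterates stay close to $X_\star$ in spectral norm, although the same data are used repeatedly.

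Cai et al. [2025] left matrix completion open. Under uniform sampling, Cai et al. [2026] reach a sample size linear in $r$, up to logarithms, by changing the algorithm: they use a multiscale initialization on independent subsamples and a different retraction. On the negative side, Cheng and Ge [2018] showed that non-convex methods can fail when the probabilities $p_{ij}\ge p$ are adversarial and *unknown*. In their setting the loss is biased. In model (1), the expected loss is exactly the same as under uniform sampling.

We show that RGD can fail in model (1) all the same, and we locate the threshold in the regime described in the abstract. The cause is a deterministic matrix that enters the first gradient because the initialization and the gradient share their data. This matrix is negligible under uniform sampling. Under $\epsilon$-uniform sampling, its norm can be of order $\epsilon\kappa\mu r^{3/2}/(np)$ times $\sigma_r(X_\star)$. Table 1 compares the resulting bounds with earlier ones.

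**Table 1:** Number of observations for bounded $\kappa$ and $\mu$, with logarithms omitted.

| Method | Sampling | Observations |
|---|---|---|
| Nuclear norm [Chen, 2015] | $\epsilon$-uniform | $nr$ suffice |
| RGD, spectral start [Wei et al., 2020] | uniform | $n^{3/2}r$ suffice |
| RGD, resampled start [Wei et al., 2020] | uniform | $nr^2$ suffice |
| RGD, multiscale start [Cai et al., 2026] | uniform | $nr$ suffice |
| RGD, spectral start (this paper) | uniform | $nr^{4/3}$ suffice |
| RGD, spectral start (this paper) | $\epsilon$-uniform, $r^{-1/6}\lesssim\epsilon\le1$, $p\le\frac12$ | worst-case threshold $\epsilon nr^{3/2}$ |

Section 2 states the algorithm and the two theorems. Section 3 develops the analysis and proves the upper bound. Section 4 constructs the failing instance, and Section 5 lists open problems. The lemmas are proved in the Appendix.

## 2 ALGORITHMS AND RESULTS

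### 2.1 ALGORITHMS

For a matrix $X$, let $P_X$ and $Q_X$ be the orthogonal projectors onto its column and row spaces, and write $P^\perp=I-P$. The tangent projection at $X$ is $\mathcal P_X(Z)=Z-P_X^\perp ZQ_X^\perp$. Let $\mathcal H_r$ be the rank-$r$ truncated singular value decomposition (SVD), with any fixed rule for ties. We study the algorithm of Cai et al. [2025] without modification.

> **Algorithm 1: RGD with spectral initialization**
>
> **Stage 1.** Set $X_0=\mathcal H_r(\mathcal A^*b)$.
>
> **Stage 2.** For $t=0,1,2,\dots$, with step size $\gamma_t$, set
> $$W_t=X_t-\gamma_t\,\mathcal P_{X_t}\mathcal A^*(\mathcal AX_t-b),\qquad X_{t+1}=\mathcal H_r(W_t).$$

### 2.2 MAIN RESULTS

Let $X_\star=U\Sigma V^T$ be a compact SVD, and put $\sigma_r=\sigma_r(X_\star)$ and $\kappa=\|X_\star\|_2/\sigma_r$. We write $U_i$ for the $i$-th row of $U$. The matrix is *$\mu$-incoherent* if all rows of $U$ and $V$ have squared norm at most $\mu r/n$. Both theorems assume $n\ge3$ and the baseline condition

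$$np\ \ge\ C_*\big(\kappa^2\mu r+(\kappa\mu r)^{4/3}\big)\log^3n. \tag{2}$$

Define the *bias matrix* $B$ by

$$B_{ij}:=\Big(\frac1{p_{ij}}-1\Big)\big(\|U_i\|^2+\|V_j\|^2\big)(X_\star)_{ij}. \tag{3}$$

**Theorem 1 (Recovery).** *For each $\rho\in(0,1)$ there are constants $C_*,c_*>0$, depending only on $\rho$, with the following property. Let $X_\star$ be a fixed $\mu$-incoherent matrix of rank $r$. Suppose that (2) holds and $\|B\|_2\le c_*\sigma_r$. Then, with probability at least $1-n^{-10}$, Algorithm 1 with $\gamma_t=1$ satisfies*

$$\|X_t-X_\star\|_F\le\sqrt{2r}\,\rho^t\sigma_r\qquad\text{for all }t\ge0.$$

*Given (2), the condition on $B$ holds in each of these cases:*

1. *The probabilities have product form $p_{ij}=p_i'p_j''$, which includes uniform sampling.*
2. *The sampling is $\epsilon$-uniform and $np\ge C_*\epsilon\kappa\mu r^{3/2}$.*

**Theorem 2 (Failure).** *There are absolute constants $C_*,C$ with the following property. Let $\kappa,\mu\ge2$, $0<\epsilon\le1$ and $p\le1/2$. Suppose that (2) holds and*

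$$np\le\epsilon\kappa\mu r^{3/2}/200. \tag{4}$$

*Then there are a $\mu$-incoherent matrix $X_\star$ of rank $r$ and condition number $\kappa$, and $\epsilon$-uniform probabilities, such that the following holds with probability at least $1-n^{-10}$. The initialization satisfies*

$$\|X_0-X_\star\|_2\le C\kappa\sqrt{\frac{\mu r\log n}{np}}\ \sigma_r,$$

*but for every step size sequence with $\gamma_0\in[1/2,2]$,*

$$\|X_t-X_\star\|_2\ge\sigma_r\qquad\text{for all }t\ge1.$$

Three consequences are worth noting.

- **The threshold is sharp above the baseline.** When $\epsilon\kappa\mu r^{3/2}/200$ lies between the right side of (2) and $n/2$, the two theorems match in $\epsilon$, $\kappa$, $\mu$ and $r$, with no logarithmic gap.
- **A few extra observations can destroy recovery.** Take $\kappa=\mu=2$, $r=\lfloor\sqrt n\rfloor$ and $np=r^{7/5}$, with $n$ large. RGD recovers the matrix of Theorem 2 under uniform sampling at rate $p$. It fails after some probabilities are raised by a factor of at most $1+50r^{-1/10}$, even though the weights are adjusted correctly.
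- **Exact line search does not help.** Along a tangent direction $G$, it selects the step $\|G\|_F^2/\|\mathcal AG\|^2$. At $t=0$ this lies in $[1/2,2]$, by (16) below.

## 3 THEORETICAL ANALYSIS

We normalize $\sigma_r=1$, and write $P_\star,Q_\star,\mathcal P_\star$ for the projections at $X_\star$. Put

$$\ell=\log n,\quad \nu=\sqrt{\frac{\mu r}{n}},\quad \tau=\nu\sqrt{\frac{\ell}{p}},\quad \eta=\kappa\tau,\quad \zeta=\ell\eta+\ell\tau\eta^2\sqrt{\mu r}.$$

Then $\nu\le\tau\le\eta\le\zeta$. Condition (2) gives $\zeta\le2C_*^{-1/2}$, so we may take $\zeta$ below any prescribed constant.

The letter $C$ denotes absolute constants. "With high probability" (w.h.p.) means with failure probability $O(n^{-15})$. We intersect $O(n)$ such events. Since (2) forces $n\ge C_*$, the total failure probability is at most $n^{-10}$.

### 3.1 CONCENTRATION AND REGULARITY

Let $w_{ij}=\mathbf 1_{(i,j)\in\Omega}/p_{ij}$ and $\xi_{ij}=w_{ij}-1$. With $\circ$ denoting the entrywise product,

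$$\mathcal E(Z):=(\mathcal A^*\mathcal A-\mathcal I)(Z)=\xi\circ Z.$$

Let $D_i=\operatorname{diag}(\xi_{i1},\dots,\xi_{in})$. Let $\|\cdot\|_{2,\infty}$ denote the largest row norm. Every statement below about rows has a transposed version for columns, which we use freely.

**Lemma 1.** *Each of the following holds with probability at least $1-n^{-20}$.*

1. *$\|\xi\|_2\le C\sqrt{n\ell/p}$, $\ \|\mathcal P_\star\mathcal E\mathcal P_\star\|\le C\tau$, and $\|U^T\mathcal E(X_\star)V\|_2\le C\eta^2$.*
2. *If $Z$ is fixed, with row and column norms at most $\beta\nu$ and entries at most $\beta\nu^2$ in absolute value, then $\|\mathcal EZ\|_2\le C\beta\tau$.*
3. *If $i$ and $\Phi$ are fixed, $\Phi$ has at most $2n$ columns, $\|\Phi\|_2\le2$ and $\|\Phi\|_{2,\infty}\le2\nu$, then $\|\Phi^TD_i\Phi\|_2\le C\tau$.*

We measure errors in a simplified version of a norm used by Cai et al. [2026]:

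$$\|Z\|_\sharp:=\max\big\{\|Z\|_2,\ \|Z\|_{2,\infty}/\nu,\ \|Z^T\|_{2,\infty}/\nu\big\}.$$

**Definition 1.** Let $0<a\le1/10$. A rank-$r$ matrix $X=X_\star+\Delta$ is *$a$-regular* if:

- $\|\Delta\|_\sharp\le a$;
- the matrix $\Phi=[V,\ \Delta^T/a]$ satisfies $\|\Phi^TD_i\Phi\|_2\le C_0\tau$ for every $i$;
- the matrix $[U,\ \Delta/a]$ satisfies the same bound for every column of $\xi$.

The absolute constant $C_0$ is fixed in the proof of Lemma 2.

We verify regularity by the leave-one-out method [Abbe et al., 2020, Ma et al., 2020, Ding and Chen, 2020]. A *line* $q$ is a row or a column. Let $\mathcal E^{(q)}$ be obtained from $\mathcal E$ by setting $\xi$ to zero on $q$. Let $X_t^{(q)}$ be the output of the unit-step algorithm, including its initialization, with $\mathcal A^*\mathcal A$ replaced by $\mathcal I+\mathcal E^{(q)}$. This sequence is independent of the entries of $\xi$ on $q$.

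Write $\Delta_t=X_t-X_\star$, and let $\mathsf H(t,a)$ be the statement

$$\|\Delta_t\|_\sharp\le a/2\qquad\text{and}\qquad\max_q\|X_t-X_t^{(q)}\|_F\le a\nu/2.$$

**Lemma 2.** *Fix $t$ and $a\le1/10$. The following hold w.h.p.*

1. *If $\mathsf H(t,a)$ holds, then $X_t$ and all $X_t^{(q)}$ are $a$-regular.*
2. *Every rank-$r$ matrix $X$ with $\|X-X_\star\|_F\le a\nu$ is $a$-regular.*

Both lemmas are proved in Appendix B.

### 3.2 LIMITATIONS OF THE STANDARD BOUND

The usual way to apply $\mathcal E$ to a data-dependent matrix is Schur's inequality

$$\|\xi\circ(LR^T)\|_2\le\|\xi\|_2\,\|L\|_{2,\infty}\|R\|_{2,\infty}. \tag{5}$$

It bounds $\|\mathcal E\Delta_t\|_2$ by about $\tau\sqrt{\mu r}\,\|\Delta_t\|_\sharp$. This is a contraction only when $np\gtrsim r^2$.

In the Gaussian model, Cai et al. [2025] remove the analogous factor $\sqrt r$ by decoupling. Here the factor cannot be removed in general. In the example of Section 4, $\|\Delta_0\|_\sharp\le C\eta$ while $\|\mathcal E\Delta_0\|_2$ is close to $6$. We therefore compute the first gradient explicitly and treat later gradients by a different bound.

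### 3.3 KEY ESTIMATES

**Lemma 3.** *There is an absolute constant $C_1$ such that, with $a_0=C_1\eta$, w.h.p. $\mathsf H(0,a_0)$ holds and*

$$\|\mathcal E\Delta_0-B\|_2\le C\zeta. \tag{6}$$

The proof is in Appendix D. The matrix $B$ plays the role of the Onsager term in message passing [Donoho et al., 2009]. It arises by separating the diagonal of a quadratic form in $\xi$, a step that Candès and Recht [2009] used for their dual certificate under uniform sampling.

The next lemma substitutes for the restricted isometry property, which entry sampling lacks.

**Lemma 4.** *W.h.p., for every $a\le1/10$ and every $a$-regular $X=X_\star+\Delta$,*

$$\|\mathcal E\Delta\|_2\le C\ell\tau\,(\|\Delta\|_F+a). \tag{7}$$

Compared with (5), this replaces $\sqrt{\mu r}\,a$ by $\ell(\|\Delta\|_F+a)$, which is much smaller after one step. The proof, in Appendix C, draws on ideas from random graph theory: reduction to sign vectors [Bilu and Linial, 2006], separate treatment of sparse and dense parts [Friedman et al., 1989], and Grothendieck's inequality [Le et al., 2017].

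The last lemma describes one iteration and is proved in Appendix E.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following holds on the event of Lemma 1(1). Let $X=X_\star+\Delta$ be $a$-regular with $a\le c_0$. Let $X^+=X_\star+\Delta^+$ be the next unit-step iterate. Then*

$$\|\Delta^+\|_F\le C(a+\tau)\|\Delta\|_F. \tag{8}$$

*If $\chi:=\|\mathcal E\Delta\|_2\le c_0$, then*

$$\|\Delta^+\|_\sharp\le C(\chi+a^2+\tau a). \tag{9}$$

*Suppose in addition that $Y$ is $a$-regular with $\|X-Y\|_F\le a\nu$, and let $Y^+$ be its next iterate under $\mathcal E^{(q)}$. Then*

$$\|X^+-Y^+\|_F\le C(\chi+a+\tau)\,a\nu. \tag{10}$$

### 3.4 PROOF OF THEOREM 1

Choose $\alpha\le\min\{c_0,1/10\}$ so that $12C\alpha\le\rho$, where $C$ is the constant of Lemma 5. Put $c_*=\alpha^2/2$ and $a_t=\alpha2^{-t}$ for $t\ge1$. Take $C_*$ large enough that $\zeta$ is a sufficiently small multiple of $\alpha^2$. In particular, $a_0,\tau\le\alpha$.

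We work on the events of Lemmas 1(1), 3 and 4, and on those of Lemma 2 for the pairs $(t,a_t)$ with $t\le n$ and for $a=\alpha$. Write $\chi_t=\|\mathcal E\Delta_t\|_2$.

**Phase I: Initialization.** Lemma 3 gives $\mathsf H(0,a_0)$ and $\chi_0\le c_*+C\zeta\le\alpha^2$. By Lemma 2, $X_0$ is $a_0$-regular. Since $\|\Delta_0\|_F\le\sqrt{2r}\,a_0$, inequality (8) gives

$$\|\Delta_1\|_F\le C\eta^2\sqrt r. \tag{11}$$

**Phase II: The first $n$ steps.** We prove by induction that $\mathsf H(t,a_t)$ holds and $\chi_t\le\alpha^22^{-t}$ for all $t\le n$.

Assume this up to some $t<n$. By Lemma 2, $X_t$ and all $X_t^{(q)}$ are $a_t$-regular, and $a_t\le\alpha2^{-t}$. The right side of (9) is then at most $3C\alpha^22^{-t}\le a_{t+1}/2$. Likewise, the right side of (10) is at most $a_{t+1}\nu/2$. Hence $\mathsf H(t+1,a_{t+1})$ holds, and $X_{t+1}$ is $a_{t+1}$-regular.

By (8), every step so far has multiplied the Frobenius error by at most $\rho/2$. Combining this with (7) and (11),

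$$\chi_{t+1}\le C\ell\tau(\eta^2\sqrt r+\alpha)2^{-t}\le C\zeta2^{-t}\le\alpha^22^{-t-1}.$$

This closes the induction.

**Phase III: All later steps.** Since $\nu\ge n^{-1/2}$, we have $\|\Delta_n\|_F\le\sqrt n\,\alpha2^{-n}\le\alpha\nu$. Lemma 2(2) shows that $X_n$ is $\alpha$-regular, so (8) applies. The next iterate is closer to $X_\star$ and still has rank $r$, so the argument repeats indefinitely. Thus $\|\Delta_t\|_F\le\rho^t\|\Delta_0\|_F\le\sqrt{2r}\rho^t$ for all $t$.

**The two cases.** Let $\Lambda=\operatorname{diag}(P_\star)X_\star+X_\star\operatorname{diag}(Q_\star)$. Then

$$B_{ij}=(p_{ij}^{-1}-1)\Lambda_{ij},\qquad\|\Lambda\|_2\le2\kappa\nu^2,\qquad\|\Lambda\|_F\le2\kappa\nu^2\sqrt r.$$

For product probabilities, multiplication by $p_{ij}^{-1}$ rescales rows and columns, so $\|B\|_2\le2\|\Lambda\|_2/p\le4\zeta$. For $\epsilon$-uniform probabilities, $|p_{ij}^{-1}-p^{-1}|\le\epsilon/p$, so

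$$\|B\|_2\le\frac{\|\Lambda\|_2+\epsilon\|\Lambda\|_F}{p}\le2\zeta+\frac{2\epsilon\kappa\mu r^{3/2}}{np}.$$

Both bounds are at most $c_*$ when $C_*$ is large. ∎

## 4 THE FAILING INSTANCE

This section proves Theorem 2. We choose the probabilities so that $B$ creates one additional large singular value. The truncation must then discard a true component.

**The target.** Conditions (2) and (4) imply $r\ge5$ and $n\ge2\mu r$. Let $k$ be the largest power of $4$ with $k\le r-1$, so that $k\ge\max\{4,r/4\}$. Choose an even integer $h\in[n/(\mu r),\,2n/(\mu r)]$. Since $\mu\ge2$, we have $rh\le n$. Define

$$J=\tfrac1h\mathbf 1\mathbf 1^T\in\mathbb R^{h\times h},\qquad O=\big(\tfrac12\mathbf 1\mathbf 1^T-I_4\big)^{\otimes\log_4k}\in\mathbb R^{k\times k}.$$

The matrix $O$ is symmetric and orthogonal, has entries $\pm k^{-1/2}$, and fixes $\mathbf 1$.

In $\mathbb R^{kh}$, let $u=(1,1,\dots,1)^T/\sqrt{kh}$ and $v=(1,-1,\dots,1,-1)^T/\sqrt{kh}$. Set

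$$M=\kappa\,O\otimes J-(\kappa-2)uu^T,\qquad X_\star=\operatorname{diag}(M,\ \underbrace{2J,\dots,2J}_{r-k-1},\ J,\ 0).$$

Then $Mu=2u$ and $Mv=0$, and the other $k-1$ nonzero singular values of $M$ equal $\kappa$. So $X_\star$ has rank $r$, condition number $\kappa$, and $\sigma_r=1$. Moreover, $\|U_i\|^2=\|V_i\|^2=1/h\le\mu r/n$ for $i\le rh$, and the remaining rows vanish.

**The probabilities.** Let $Z=uv^T+vu^T$, padded with zeros. On the first block, $|M_{ij}|\ge\kappa/(2h\sqrt k)$ and $|Z_{ij}|\le2/(kh)$. Define $S_{ij}=\kappa\sqrt k\,Z_{ij}/(4M_{ij})$ on this block, and $S_{ij}=0$ elsewhere. Then

$$|S_{ij}|\le1,\qquad S\circ X_\star=\tfrac14\kappa\sqrt k\,Z.$$

Put $\delta=12hp/(\kappa\sqrt k)$. By (4), $\delta\le48np/(\kappa\mu r^{3/2})\le\epsilon/4$. Define

$$p_{ij}=\frac{p}{1-\delta+\delta S_{ij}}.$$

These probabilities lie in $[p,(1+\epsilon)p]\subset(0,1]$. Substituting them into (3) gives

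$$B=6Z+\frac2h\Big(\frac{1-\delta}{p}-1\Big)X_\star.$$

The second term has spectral norm at most $2\kappa\nu^2/p\le2\zeta$.

**The first step.** By Lemma 3, w.h.p. $\|\Delta_0\|_2\le C\eta$, which is the claimed bound on the initialization. The same lemma gives $\|\mathcal E\Delta_0-6Z\|_2\le C\zeta$.

Since $u$ lies in both singular spaces of $X_\star$, we have $\mathcal P_\star Z=Z$. By (12) and (13) in Appendix A, $\|\mathcal P_{X_0}Z-Z\|_2\le C\eta$. Now $W_0=X_0-\gamma_0\mathcal P_{X_0}(\Delta_0+\mathcal E\Delta_0)$. Hence, simultaneously for all $\gamma_0\in[1/2,2]$,

$$\|W_0-(X_\star-6\gamma_0Z)\|_2\le C\zeta\le1/10.$$

On the span of $u$ and $v$, the symmetric matrix $X_\star-6\gamma_0Z$ acts as

$$\begin{pmatrix}2&-6\gamma_0\\-6\gamma_0&0\end{pmatrix}.$$

Its eigenvalues $1\pm\sqrt{1+36\gamma_0^2}$ both exceed $2$ in absolute value. On the orthogonal complement it agrees with $X_\star$. Let $I$ be the index set of the last nonzero block $J$. Outside $I$, the matrix $X_\star-6\gamma_0Z$ therefore has $2+(k-1)+(r-k-1)=r$ singular values that are at least $2$.

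Call a matrix *split* if it vanishes on $I\times I^c$ and on $I^c\times I$. This property is preserved by $\mathcal A^*\mathcal A$, by the tangent projection at a split matrix, and by $\mathcal H_r$ when the $r$-th and $(r+1)$-th singular values differ. Appendix D shows $\|\mathcal A^*b-X_\star\|_2\le1/10$, so $X_0$ and $W_0$ are split.

By Weyl's inequality, the $I^c\times I^c$ block of $W_0$ has $r$ singular values at least $1.9$. All other singular values of $W_0$ are at most $1.1$. Thus $X_1$ is supported on $I^c\times I^c$.

**The later steps.** Suppose that $X_t$ is supported on $I^c\times I^c$. Then so are $P_{X_t}$ and $Q_{X_t}$. The gradient $\mathcal A^*\mathcal A(X_t-X_\star)$ is split, so its tangent projection is supported on $I^c\times I^c$. The same follows for $W_t$ and $X_{t+1}$, whatever the value of $\gamma_t$. Therefore $\|X_t-X_\star\|_2\ge\|J\|_2=1$ for all $t\ge1$. ∎

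## 5 CONCLUSION AND OPEN PROBLEMS

An unbiased loss and an accurate, incoherent spectral initialization do not ensure that RGD converges. In the regime of Theorem 2, the worst-case cost of $\epsilon$-uniform sampling is of order $\epsilon\kappa\mu nr^{3/2}$ observations.

The lower bound concerns Algorithm 1 and is asymptotic in the rank. A simple remedy is to keep each observation with probability $p/p_{ij}$, which restores uniform sampling and hence Theorem 1. The large first step follows from (6) alone, while the permanence of the failure uses the block structure of the target.

We do not know whether the term $(\kappa\mu r)^{4/3}$ in (2) is necessary. It appears because only the first gradient is computed explicitly. In particular, these results leave open whether Algorithm 1 attains linear rank dependence under exactly uniform sampling.

# Supplementary Material

## A PRELIMINARY THEOREMS AND LEMMAS

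### A.1 SUPPORTING THEOREMS

**Matrix Bernstein** [Tropp, 2012]. Let $S_k$ be independent centered matrices with dimensions at most $n^2$. Suppose $\|S_k\|_2\le R$, and that $\sum\mathbb ES_kS_k^T$ and $\sum\mathbb ES_k^TS_k$ have norm at most $\mathsf v$. Then $\|\sum S_k\|_2\le C(\sqrt{\mathsf v\ell}+R\ell)$ with probability at least $1-n^{-21}$.

**Decoupling** [de la Peña and Montgomery-Smith, 1995]. Let the $\xi_a$ be independent, let $\xi'$ be an independent copy, and let $Z_{ab}$ be fixed matrices. Then

$$\mathbb P\Big(\Big\|\sum_{a\ne b}\xi_a\xi_bZ_{ab}\Big\|_2\ge z\Big)\le C\,\mathbb P\Big(\Big\|\sum_{a\ne b}\xi_a\xi'_bZ_{ab}\Big\|_2\ge z/C\Big).$$

**Symmetrization** [van der Vaart and Wellner, 1996, Lemma 2.3.7]. Let $\mathcal F$ be a fixed family of linear functionals with $\operatorname{Var}f(\xi)\le1$. Let $\varepsilon$ be a matrix of independent uniform signs. For $z\ge4$,

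$$\mathbb P\big(\sup_{\mathcal F}|f(\xi)|>z\big)\le4\,\mathbb P\big(\sup_{\mathcal F}|f(\varepsilon\circ w)|>z/4\big).$$

**Convex concentration** [Boucheron et al., 2013, Theorem 6.10]. A convex $L$-Lipschitz function of independent signs exceeds its mean by $zL$ with probability at most $e^{-z^2/8}$.

**Grothendieck's inequality** [Vershynin, 2018, Theorem 3.5.1]. For unit vectors $\hat x_i,\hat y_j$,

$$\Big|\sum Z_{ij}\langle\hat x_i,\hat y_j\rangle\Big|\le2\max_{x_i,y_j=\pm1}\sum Z_{ij}x_iy_j.$$

### A.2 PERTURBATION BOUNDS

Let $X$ and $Y$ have rank $r$, and put $H=X-Y$. By [Wei et al., 2016, Lemma 4.2],

$$\|P_X-P_Y\|_2\le\frac{\|H\|_2}{\sigma_r(Y)},\qquad\|P_X-P_Y\|_F\le\frac{\sqrt2\|H\|_F}{\sigma_r(Y)}, \tag{12}$$

and likewise for $Q$. Direct expansion gives

$$(\mathcal P_X-\mathcal P_Y)Z=(P_X-P_Y)ZQ_X^\perp+P_Y^\perp Z(Q_X-Q_Y). \tag{13}$$

Writing $X=XX^\dagger X$ gives

$$(\mathcal I-\mathcal P_Y)X=P_Y^\perp HX^\dagger HQ_Y^\perp. \tag{14}$$

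Finally, suppose $W$ and $W'$ are within $1/10$ of $X_\star$ in spectral norm, and let $X'=\mathcal H_r(W')$. By [Cai et al., 2025, Lemma 10],

$$\|\mathcal H_r(W)-X'\|_F\le C\big(\|(W-W')Q_{X'}\|_F+\|P_{X'}(W-W')\|_F\big). \tag{15}$$

## B PROOFS ON CONCENTRATION AND REGULARITY

*Proof of Lemma 1.* The $\xi_{ij}$ are independent and centered, with $|\xi_{ij}|\le1/p$ and $\mathbb E\xi_{ij}^2\le1/p$. The rows and columns of $X_\star$ have norm at most $\kappa\nu$, and its entries are at most $\kappa\nu^2$. Also $\|\mathcal P_\star(e_ie_j^T)\|_F^2\le2\nu^2$. Apply matrix Bernstein with the following parameters, and use $\nu\le\tau\le1$.

| Sum | $R$ | $\mathsf v$ |
|---|---|---|
| $\xi$ | $1/p$ | $n/p$ |
| $\mathcal P_\star\mathcal E\mathcal P_\star$ | $2\nu^2/p$ | $2\nu^2/p$ |
| $U^T\mathcal E(X_\star)V$ | $\kappa\nu^4/p$ | $\kappa^2\nu^4/p$ |
| $\mathcal EZ$ | $\beta\nu^2/p$ | $\beta^2\nu^2/p$ |
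| $\Phi^TD_i\Phi$ | $4\nu^2/p$ | $16\nu^2/p$ |

This gives all the stated bounds. ∎

*Proof of Lemma 2.* Suppose $\|\Phi'\|_2\le2$ and $\|\Phi'^TD_i\Phi'\|_2\le C\tau$. Since $D_i^2\preceq p^{-1}(D_i+2I)$, we have $\|D_i\Phi'\|_2\le C/\sqrt p$. Hence every $\Phi$ with $\|\Phi-\Phi'\|_2\le\nu$ satisfies

$$\|\Phi^TD_i\Phi\|_2\le C\tau+C\nu/\sqrt p+\nu^2/p\le C_0\tau.$$

This fixes $C_0$.

For part 1, note that $\|\cdot\|_\sharp\le\|\cdot\|_F/\nu$. Under $\mathsf H(t,a)$, all the matrices $X_t$ and $X_t^{(q)}$ have $\sharp$-error at most $a$, and therefore rank $r$. Their matrices $\Phi$ are within $\nu$ of one another.

For row $i$, take $\Phi'$ to be the matrix built from the sequence that leaves out row $i$. It is independent of $D_i$. Conditioning on the other rows, Lemma 1(3) applies whenever that sequence has $\sharp$-error at most $a$. A union bound over the $2n$ lines proves part 1.

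For part 2, take $\Phi'=[V,0]$. ∎

**Lemma 6.** *Let $X=X_\star+\Delta$ be $a$-regular, and put $N=(\mathcal I-\mathcal P_X)X_\star$. On the event of Lemma 1(1), the following hold.*

1. *$\|P_X\|_{2,\infty}\le C\nu$, $\ \|N\|_\sharp\le Ca^2$, and $\|N\|_F+\|\mathcal AN\|\le Ca\|\Delta\|_F$.*
2. *For every $i$,*
$$\sum_j(w_{ij}+1)\Delta_{ij}^2\le Ca^2\nu^2,\qquad\|e_i^T\mathcal E(\Delta)\|\le C\tau a,\qquad\|e_i^T\mathcal E(\Delta)Q_X\|\le C\tau a\nu.$$
3. *The tangent space at $X$ satisfies*
$$\|\mathcal A\mathcal P_X\|\le C,\qquad\|\mathcal P_X\mathcal E\mathcal P_X\|\le C(a+\tau). \tag{16}$$

*Proof.* Let $\Phi=[V,\Delta^T/a]$. Say that a matrix has *size* $\beta$ if it equals $\Phi K$ for some $K$ with $\|K\|_2\le\beta$. Such a matrix $G$ has row norms at most $2\beta\nu$. Summing $\|\Phi^T(I+D_i)\Phi\|_2\le C$ over rows gives, for any $L$,

$$\|\mathcal A(LG^T)\|\le C\beta\|L\|_F. \tag{17}$$

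We have $\|X^\dagger\|_2\le2$ and

$$Q_X-Q_\star=VV^T(Q_X-Q_\star)+(I-VV^T)\Delta^T(X^\dagger)^T.$$

So $Q_X-Q_\star$ has size $Ca$. Consequently $Q_X$ has size $C$, and $Q_X^\perp\Delta^T$ has size $Ca$. By (14), $N=P_X^\perp\Delta X_\star^\dagger\Delta Q_X^\perp$. These facts, their transposed versions and (17) give part 1.

Next, $\Delta=P_\star\Delta+P_\star^\perp\Delta Q_X$, so

$$\Delta^Te_i=\Delta^TP_\star e_i+Q_X\Delta^TP_\star^\perp e_i.$$

Here $\|P_\star e_i\|\le\nu$ and $\|\Delta^TP_\star^\perp e_i\|\le2a\nu$, so $\Delta^Te_i$ has size $Ca\nu$. Since $e_i^T\mathcal E(\Delta)=e_i^T\Delta D_i$, part 2 follows from $\|\Phi^TD_i\Phi\|_2\le C_0\tau$ and $\|D_i\Phi\|_2\le C/\sqrt p$.

Finally, (13) and (17) give $\|\mathcal A(\mathcal P_X-\mathcal P_\star)\|\le Ca$, while $\|\mathcal P_X-\mathcal P_\star\|\le2a$. Together with $\|\mathcal P_\star\mathcal E\mathcal P_\star\|\le C\tau$, this proves part 3. ∎

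## C PROOF OF THE SPECTRAL NORM BOUND

*Proof of Lemma 4.* A *sign vector* is a nonzero element of $\{0,\pm1\}^n$. Put $m_0=\ell/p=\tau^2/\nu^2$.

**Step 1: Scalar sums.** There are at most $(2n)^{s+s'}$ pairs of sign vectors $x,y$ with support sizes $s,s'$. The scalar Bernstein inequality and a union bound show that w.h.p. all such pairs satisfy

$$|x^T\xi y|\le C\Big(\sqrt{ss'(s+s')m_0}+(s+s')m_0\Big). \tag{18}$$

In particular, all sets $S,S'$ of sizes $s,s'$ satisfy

$$\sum_{S\times S'}(w_{ij}+1)\le C\big(ss'+(s+s')m_0\big). \tag{19}$$

**Step 2: Vector sums.** For a sign vector $y$ with support $S'$, let $g_i(y)=\sum_j\xi_{ij}y_jV_j$. We claim that w.h.p., whenever $s=|S|\ge m_0$ and $s'=|S'|\ge m_0$,

$$\sum_{i\in S}\|g_i(y)\|\le C\tau\sqrt{s'}\,\big(s+\sqrt s/\nu\big). \tag{20}$$

The left side is the supremum, over unit vectors $z_i$, of the linear functional $\sum_{i\in S}\sum_j\xi_{ij}y_j\langle z_i,V_j\rangle$. Each functional has variance at most $s/p\le\tau^2s's/\nu^2$. By symmetrization, it suffices to prove (20) with $\varepsilon\circ w$ in place of $\xi$.

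Condition on a set $\Omega$ for which (19) holds and $\|V^TD_iV\|_2\le1$ for all $i$. Since $s,s'\ge m_0$, we have $\sum_{S\times S'}w_{ij}^2\le Css'/p$. The symmetrized left side is a convex function of $\varepsilon$. By Cauchy–Schwarz, its mean is at most $C\nu s\sqrt{s'/p}\le C\tau s\sqrt{s'}$. Its Lipschitz constant $L$ satisfies

$$L^2\le\sup_{(z_i)}\sum_{S\times S'}w_{ij}^2\langle z_i,V_j\rangle^2\le\frac Cp\min\{s,\ \nu^2ss'\}.$$

Convex concentration and a union bound over $(S,y)$ bound all deviations by $CL\sqrt{(s+s')\ell}$. The second bound on $L$ gives $L\sqrt{s\ell}\le C\tau s\sqrt{s'}$. The first gives $L\sqrt{s'\ell}\le C\tau\sqrt{ss'}/\nu$. This proves (20).

The remaining steps are deterministic.

**Step 3: Reduction to sign vectors.** A unit vector $x$ equals $\int_0^\infty x^{[z]}\,dz$, where $x_i^{[z]}=\operatorname{sgn}(x_i)\mathbf 1_{|x_i|>z}$. If $x_k^*$ is the decreasing rearrangement of $|x_i|$, then

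$$\int_0^\infty\|x^{[z]}\|\,dz=\sum_kx_k^*(\sqrt k-\sqrt{k-1})\le C\sqrt\ell.$$

It therefore suffices to prove, for sign vectors $x,y$ with supports $S,S'$, that

$$|x^T\mathcal E(\Delta)y|\le C\tau\sqrt{ss'}\,(\|\Delta\|_F+a). \tag{21}$$

**Step 4: One small support.** Suppose $s'\le s$ and $s'<m_0$; the transposed case is identical. Use $|\xi_{ij}|\le w_{ij}+1$, Cauchy–Schwarz, (19), and the column version of Lemma 6(2). This gives

$$|x^T\mathcal E(\Delta)y|\le(Csm_0)^{1/2}(Cs'a^2\nu^2)^{1/2}\le C\tau a\sqrt{ss'}.$$

**Step 5: Two large supports.** Now let $s,s'\ge m_0$. By (14),

$$\Delta=L_1V^T+UR_1^T+L_2R_2^T, \tag{22}$$

where $L_1=\Delta V$, $R_1=Q_\star^\perp\Delta^TU$, $L_2=P_\star^\perp\Delta X^\dagger$ and $R_2=Q_\star^\perp\Delta^T$. Each of these four factors has Frobenius norm at most $2\|\Delta\|_F$ and row norms at most $4a\nu$.

Every subset $T\subset S$ satisfies

$$\sum_{i\in T}\|g_i(y)\|\le C\tau\sqrt{s'}\,(|T|+\sqrt s/\nu).$$

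For $|T|\ge m_0$ this follows from (20). Otherwise, enlarge $T$ within $S$ to size $\lceil m_0\rceil\le\sqrt{2sm_0}\le\sqrt s/\nu$ and apply (20).

Take $T=\{i\in S:\|(L_1)_i\|>z\}$ and integrate over $z\in[0,4a\nu]$. We obtain

$$|x^T\mathcal E(L_1V^T)y|\le\sum_{i\in S}\|(L_1)_i\|\,\|g_i(y)\|\le C\tau\sqrt{ss'}\,(\|L_1\|_F+a).$$

The term $UR_1^T$ is handled by transposition.

For the last term, let $T=\{i\in S:\|(L_2)_i\|>z\}$ and $T'=\{j\in S':\|(R_2)_j\|>z'\}$. Let $\hat L_i,\hat R_j$ be the normalized rows of $L_2,R_2$. Grothendieck's inequality, (18) and $m_0\le\min\{s,s'\}$ give

$$\Big|\sum_{T\times T'}\xi_{ij}x_iy_j\langle\hat L_i,\hat R_j\rangle\Big|\le C\sqrt{m_0}\,\big(|T|\sqrt{s'}+|T'|\sqrt s\big).$$

Integrating over $z,z'\in[0,4a\nu]$ yields $|x^T\mathcal E(L_2R_2^T)y|\le C\tau a\sqrt{ss'}\,\|\Delta\|_F$. The three estimates together prove (21). ∎

## D PROOF OF INITIALIZATION

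*Proof of Lemma 3.* Let $E=\mathcal E(X_\star)$, so that $\mathcal A^*b=X_\star+E$. Lemma 1(2) gives $\|E\|_2\le C\eta\le1/10$. Hence $\|\Delta_0\|_2\le C\eta$, and the same bound holds for every leave-one-out initialization.

**Step 1: Row norms.** Put

$$K=\max\{1,\ \|P_{X_0}\|_{2,\infty}/\nu,\ \|Q_{X_0}\|_{2,\infty}/\nu\},\qquad d=\max_q\|X_0-X_0^{(q)}\|_F.$$

Let $X'=U'\Sigma'V'^T$ be the initialization that leaves out row $i$, and let $E'$ be its noise matrix. Then $U'=(X_\star+E')V'\Sigma'^{-1}$, which shows $\|X_\star V'\Sigma'^{-1}\|_2\le2$. Row $i$ of $E'$ is zero, so $\|U_i'\|\le2\nu$.

Let $K'=\max\{1,\|V'\|_{2,\infty}/\nu\}$. By (12), $K'\le K+2d/\nu$. The matrix $[V,V'/K']$ is independent of $D_i$, so Lemma 1(3) gives

$$\|e_i^TEV'\|\le\kappa\nu\|V^TD_iV'\|_2\le C\eta(K\nu+d).$$

Applying (15) for every line, we get $d\le C\eta(K\nu+d)$, and so $d\le C\eta K\nu$. Another use of (12) gives $\|EQ_{X_0}\|_{2,\infty}\le C\eta K\nu$.

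For the SVD $X_0=U_0\Sigma_0V_0^T$, we have $U_0=(X_\star+E)V_0\Sigma_0^{-1}$. Together with the transposed identity, this gives $K\le2+C\eta K$. Thus $K\le3$ and $d\le C\eta\nu$. Finally,

$$\Delta_0=EQ_{X_0}+P_\star\Delta_0Q_{X_0}^\perp$$

has row norms at most $C\eta\nu$, and likewise for columns. This proves $\mathsf H(0,C_1\eta)$ for a suitable $C_1$. By Lemma 2, $X_0$ is $a_0$-regular w.h.p.

**Step 2: Linearization.** Let $F=E-\Delta_0=(X_\star+E)Q_{X_0}^\perp$. Then

$$FV=-P_\star\Delta_0Q_{X_0}^\perp V+EQ_{X_0}^\perp V.$$

In the terminology of the proof of Lemma 6, $Q_{X_0}^\perp V=(Q_\star-Q_{X_0})V$ has size $C\eta$. Since $e_i^TE=U_i\Sigma V^TD_i$, regularity gives

$$\|FV\|_2\le C\eta^2,\qquad\|FV\|_{2,\infty}\le C\eta^2\nu.$$

The same bounds hold for $F^TU$. With Lemma 1(1), we also get $\|U^T\Delta_0V\|_2\le C\eta^2$.

Taking $L_2,R_2$ as in (22), we can write $\Delta_0=EQ_\star+P_\star E+\Xi$, where

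$$\Xi=-(FV)V^T-U(F^TU)^T-U(U^T\Delta_0V)V^T+L_2R_2^T.$$

Each summand has the form $LR^T$ with $\|L\|_{2,\infty}\|R\|_{2,\infty}\le C\eta^2\nu^2$. By (5) and Lemma 1(1),

$$\|\mathcal E\Xi\|_2\le C\tau\eta^2\sqrt{\mu r}\le C\zeta.$$

**Step 3: The quadratic term.** Entry $(i,j)$ of $\mathcal E(EQ_\star)$ is

$$\sum_{j'}\xi_{ij}\xi_{ij'}(X_\star)_{ij'}(Q_\star)_{j'j}.$$

For the terms with $j'=j$, use the identity

$$\xi_{ij}^2=(p_{ij}^{-1}-1)+(p_{ij}^{-1}-2)\xi_{ij}.$$

The constant part contributes $(p_{ij}^{-1}-1)\|V_j\|^2(X_\star)_{ij}$. The other part is $\mathcal E(Z)$ for a fixed $Z$ with $|Z_{ij}|\le\tau^2|(X_\star)_{ij}|$. By Lemma 1(2), it has norm at most $C\tau^2\eta$.

For the terms with $j'\ne j$, apply decoupling. With $\tilde E$ an independent copy of $E$, the decoupled sum is $\mathcal E(\tilde Z)$, where

$$\tilde Z=\tilde EVV^T-\tilde E\operatorname{diag}(Q_\star).$$

By Lemma 1, w.h.p. $\|\tilde E\|_2\le C\eta$ and $\|\tilde EV\|_{2,\infty}\le C\eta\nu$. Then $\tilde Z$ has row and column norms at most $C\eta\nu$ and entries at most $C\eta\nu^2$. Conditioning on $\tilde E$, Lemma 1(2) bounds the decoupled sum by $C\tau\eta$.

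The transposed argument shows that $\mathcal E(P_\star E)$ is within $C\tau\eta$ of the matrix with entries $(p_{ij}^{-1}-1)\|U_i\|^2(X_\star)_{ij}$. The two constant parts add up to $B$, which proves (6). ∎

## E PROOFS IN CONVERGENCE ANALYSIS

*Proof of Lemma 5.* Put $G=\mathcal E\Delta$ and $N=(\mathcal I-\mathcal P_X)X_\star$. Then $\Delta=\mathcal P_X\Delta-N$, and the matrix $W$ before truncation satisfies

$$W-X_\star=-N-\mathcal P_XG.$$

Since $X^+$ is a best rank-$r$ approximation of $W$, we have $\|\Delta^+\|\le2\|W-X_\star\|$ in both the spectral and Frobenius norms.

**Proof of (8).** We have $\mathcal P_XG=\mathcal P_X\mathcal E\mathcal P_X\Delta-\mathcal P_X\mathcal A^*\mathcal AN$. Parts 1 and 3 of Lemma 6 now give (8).

**Proof of (9).** Write $\mathcal P_XG=GQ_X+P_XGQ_X^\perp$. Parts 1 and 2 of Lemma 6, with their transposed versions, give

$$\|W-X_\star\|_\sharp\le C(\chi+a^2+\tau a).$$

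Moreover,

$$\Delta^+=(W-X_\star)Q_{X^+}+P_\star\Delta^+Q_{X^+}^\perp.$$

So each row of $\Delta^+$ has norm at most $\|W-X_\star\|_{2,\infty}+\nu\|\Delta^+\|_2$. The same argument applies to columns, and (9) follows.

**Proof of (10).** Let $H=X-Y$, $\Delta'=Y-X_\star$ and $N'=(\mathcal I-\mathcal P_Y)X_\star$. Let $W'$ be the matrix whose truncation is $Y^+$. Then

$$W'-W=(N-N')+(\mathcal P_X-\mathcal P_Y)G+\mathcal P_Y\mathcal EH+\mathcal P_Y(\mathcal E-\mathcal E^{(q)})\Delta'.$$

We bound the four terms in Frobenius norm.

- Express $N$ and $N'$ by (14) and change one factor at a time. With (12), this gives $\|N-N'\|_F\le Ca\|H\|_F$.
- By (12) and (13), the second term is at most $C\chi\|H\|_F$.
- By (14), $\|(\mathcal I-\mathcal P_Y)H\|_F\le2\|H\|_F^2$. By (16) and $\|\mathcal A\|\le p^{-1/2}$, we have $\|\mathcal P_Y\mathcal E\|\le C/\sqrt p$. Since $\|H\|_F/\sqrt p\le\tau$, another use of (16) bounds the third term by $C(a+\tau)\|H\|_F$.
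- If $q$ is row $i$, then $(\mathcal E-\mathcal E^{(q)})\Delta'=e_ig^T$ with $g^T=e_i^T\mathcal E(\Delta')$. Lemma 6, applied to $Y$, bounds the fourth term by $\|g^TQ_Y\|+\|P_Ye_i\|\,\|g\|\le C\tau a\nu$. Columns are handled in the same way.

Hence $\|W-W'\|_F\le C(\chi+a+\tau)a\nu$. For small $c_0$, both $W$ and $W'$ are within $1/10$ of $X_\star$ in spectral norm. Inequality (15) then gives (10). ∎
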